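\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\so}{\sigma_{\mathrm{obs}}}
\newcommand{\gs}{\gamma_{\infty,\mathrm{sp}}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Removing the Observation-Noise Floor in Mesh-Free\\ Weak-Form Regression for Interaction Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that weak-form regression can learn an interaction kernel at the parametric rate under observation noise that does not vanish. The existing bound on the squared coefficient error contains the noise variance $\so^2$ as an additive term and assumes a quadrature rate. We first consider centered errors that are independent given the trajectories, with unknown and possibly state-dependent laws of bounded variance. Replacing each observation by a signed two-point measure gives squared error $O(1/N)$ from $N$ particles whenever the observation interval satisfies $(1+\so^2)\Delta t\lesssim(\log N)^{-9}$. The dictionary need only be Lipschitz, and the admissible noise level is optimal up to the logarithmic factor. A thresholded and refitted LASSO recovers the support and has the same Gaussian limit as oracle weak regression on exact continuous paths. For biased, mutually dependent errors and odd kernels, we lower the floor from $\so^2$ to $\so^4$ and prove that no estimator can lower it further.
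\end{abstract}

\noindent\textbf{Keywords:} Interacting particle systems, weak-form regression, measurement error, bias correction, support recovery, minimax lower bounds.

\section{Introduction}

Swarms, crowds and cell colonies are often modeled as particles moving under a pairwise force and random agitation. The force is rarely known. It must be inferred from positions recorded at finitely many times by an imperfect instrument. We ask how much accuracy is lost to the measurement errors when their law is unknown.

One line of work uses the likelihood of the trajectories. With $N$ exactly observed continuous paths, drift parameters can be estimated at the optimal rate $N^{-1/2}$ \cite{DMH23}. With exact positions at spacing $\Delta t$, \cite{AHPP23} proves asymptotic normality when $N\Delta t\to0$. Likelihood methods for noisy McKean--Vlasov observations require a specified observation model \cite{JMT24}. For a single diffusion, a standard alternative is to average neighboring observations \cite{Fav14}.

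Another line of work tests the evolution of the empirical measure against smooth functions, which gives a linear regression \cite{MB22,WL26}. Noise then enters the design and causes a bias that persists under fine sampling \cite{MBc22}. For a stationary diffusion with independent Gaussian errors, \cite{RBD26} removes this bias for dictionary terms that admit exact Gaussian deconvolution. For general terms, that method leaves a remainder of the order of the squared noise covariance.

The closest result, and our starting point, is the main theorem of \cite{MF26}. That paper evaluates the weak form on the observed particles, using $P$ sampled pairs at each time. For a fixed dictionary and under a continuum identifiability condition, it obtains, with probability $1-\delta$,
\begin{equation}\label{eq:old}
\|\hat\theta-\theta^\star\|_2^2\lesssim\frac1\delta\Bigl(\frac{\sigma^2}N+\frac{\Delta t}P+(\Delta t)^{2p}+\so^2\Bigr).
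\end{equation}
Here $\sigma$ is the process-noise intensity, and the quadrature exponent $p$ is a hypothesis. The bound does not tend to zero at a fixed noise level. It is $O(1/N)$ only if $\so^2\lesssim1/N$ and there are polynomially many observation times. Support recovery and the proof of a quadrature rate are left open there.

We keep the regression problem and the identifiability conditions of \cite{MF26}, and change how the entries are computed. Our contributions are as follows.
\begin{itemize}
\item For centered, conditionally independent errors of unknown law, we replace the right side of \eqref{eq:old} by
\[
\log\frac1\delta\,\Bigl(\frac1N+\frac{\Delta t}P\Bigr)+\exp\Bigl(-c\bigl[(1+\so^2)\Delta t\bigr]^{-1/9}\Bigr).
\]
No quadrature rate is assumed. At any fixed noise level, $O(\log^9N)$ observation times give the rate $1/N$ at nearly linear cost. The variance $\so^2$ may even be of order $1/(\Delta t\log^9N)$, whereas the rate $1/N$ is impossible if $\so^2\Delta t\to\infty$.
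\item In the same setting we recover the support. The refitted coefficients differ by $o_{\PP}(N^{-1/2})$ from those of weak regression with the true support, exact continuous paths and all pairs.
\item For the full error class of \cite{MF26}, which allows bias and dependence, and for odd kernels, we replace $\so^2/\delta$ by $\so^4/\delta^2$. A lower bound matches this term in both $\so$ and $\delta$. A second lower bound shows that oddness cannot be dropped.
\end{itemize}
These results use three conditions that \cite{MF26} does not: $\sigma>0$, temporal tests of Gevrey class, and either a bounded kernel or a sub-Gaussian initial law. The temporal bumps used in the experiments of \cite{MF26} belong to this class.

Several ingredients are known. Estimating the terms of a Taylor expansion by products of independent replicates is an established method of bias reduction \cite{CSS10,ZLZ21,KL23}. We also use local polynomial weights, flat-top kernels \cite{PR99}, medians of means \cite{LM19}, and a change of measure to independent particles \cite{Lac18,DMH22}. The difficulty here is that there are no replicates, since the particle diffuses between observations, and a Lipschitz dictionary has no higher-order Taylor expansion. We resolve both problems through the regularity of the mean-field law. Smoothing by a convolution drift is studied in \cite{Han22}. Our quantitative version uses a probabilistic form of the parameter trick for analyticity \cite{Ang90}.

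\paragraph{Notation.}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors and tensors, and $w(x):=1+|x|$. Coefficient and regression vectors carry the norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$, and random variables the norms $\|\cdot\|_{L^p}$. The symbol $\avg$ denotes an arithmetic mean, and $\mu(f):=\int f\,d\mu$.

\section{Methodology}\label{sec:method}

We recall the model and its weak form. We then give two replacements for the point mass at an observation, one for each error class, and assemble the regression from them.

\subsection{Particle Model and Error Classes}

The positions $X_i(t)\in\R^d$, $i=1,\dots,N$, solve on $[0,T]$
\begin{equation}\label{eq:sde}
dX_i=\frac1N\sum_{j\ne i}K^\star(X_i-X_j)\,dt+\sigma\,dW_i,\qquad K^\star=\sum_{m=1}^M\theta_m^\star\Phi_m .
\end{equation}
The Lipschitz atoms $\Phi_m:\R^d\to\R^d$ and the intensity $\sigma>0$ are known. The coefficients $\theta^\star$ and the law $\rho_0$ of the i.i.d.\ initial positions are unknown. At the times $t_n=n\Delta t$, $0\le n\le N_t=T/\Delta t$, we observe the labeled positions
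\[
Y_i^n=X_i(t_n)+\varepsilon_{i,n}.
\]
We consider two classes of errors with second moments at most $\so^2$.
\begin{itemize}
\item \emph{Case I.} Given the trajectories, the errors are independent and centered, with variances at most $\so^2$. Their laws may depend on $i$, $n$ and $X_i(t_n)$.
\item \emph{Case D.} The errors are independent of the trajectories and otherwise arbitrary, as in \cite{MF26}.
\end{itemize}

\subsection{Corrected Weak-Form Regression}

\paragraph{Continuum system.}
Take spatial tests $\varphi_\ell$ and temporal tests $\psi_k$ supported in $[\tau,T-\tau]$. For each of the $L$ combinations $a=(\ell,k)$, put
\[
f_a(t,x):=\dot\psi_k(t)\varphi_\ell(x)+\tfrac{\sigma^2}2\psi_k(t)\Delta\varphi_\ell(x),\qquad
h_{a,m}(t,x,y):=\psi_k(t)\nabla\varphi_\ell(x)\cdot\Phi_m(x-y).
\]
Let $\rho_t$ be the law at time $t$ of the McKean--Vlasov process
\begin{equation}\label{eq:mv}
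dX=v_t(X)\,dt+\sigma\,dW,\qquad v_t:=K^\star*\rho_t,\qquad X(0)\sim\rho_0 .
\end{equation}
With $I(F):=\int_0^T\!\iint F(t,x,y)\,\rho_t(dx)\rho_t(dy)\,dt$, the continuum design and response are
\[
A^\infty_{a,m}:=I(h_{a,m})/\sqrt L,\qquad b_a^\infty:=I(-f_a)/\sqrt L .
\]
It\^o's formula gives $b^\infty=A^\infty\theta^\star$. Only the indices in $\mathbb T:=\{n:t_n\in[\tau,T-\tau]\}$ contribute to the time sums below.

\paragraph{Groups.}
Choose an odd integer $G\le\min(N/4,P)$ and disjoint sets of particles $\mathcal I_1,\dots,\mathcal I_G$ of size $N'$. In Case I take $N'=\lfloor N/G\rfloor$. In Case D take $N'=\lfloor N/(2G)\rfloor$, and let $\mathcal I_0$ contain the remaining particles.

\paragraph{Correction in Case I.}
Choose an integer order $r\ge2$ and an integer block length $B$ with
\begin{equation}\label{eq:tuning}
9r^{-4}\le\tau,\qquad r^4(1+\so^2)\le B\le\frac1{r^5\Delta t}.
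\end{equation}
Let $\chi\in\R^B$ be the vector of least Euclidean norm such that
\begin{equation}\label{eq:filter}
\sum_{l=1}^B\chi_l\,p(l)=p(0)\quad\text{for all polynomials $p$ of degree less than $r$.}
\end{equation}
Fix a function $\kappa$ on $\R^d$ whose Fourier transform $\int e^{-\mathrm i\xi\cdot z}\kappa(z)\,dz$ is smooth, real, even, equal to one for $|\xi|\le1$, and zero for $|\xi|\ge2$. Let $p_Z$ be the probability density proportional to $w^{-d-5}$.

Fix $i$ and $n\in\mathbb T$. Divide the last $(8r+1)B$ observations of particle $i$ up to time $t_n$ into consecutive blocks of length $B$. The \emph{pilot} $\hat x$ is the coordinatewise median of the block means. From the later observations, form the tensors $U_0:=1$ and
\begin{equation}\label{eq:U}
U_q:=\sum_{l_1,\dots,l_q=1}^B\chi_{l_1}\cdots\chi_{l_q}\bigotimes_{e=1}^q\bigl(Y_i^{n+l_1+\dots+l_e}-\hat x\bigr),\qquad1\le q<r .
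\end{equation}
Draw $Z\sim p_Z$, independently for each $(i,n)$, and define
\begin{equation}\label{eq:muI}
\omega:=\frac1{p_Z(Z)}\sum_{q=0}^{r-1}\frac{(-r)^q}{q!}\langle D^q\kappa(Z),U_q\rangle,\qquad
\hat\mu_i^n:=(1-\omega)\,\delta_{\hat x}+\omega\,\delta_{\hat x+Z/r}.
\end{equation}
The factors in \eqref{eq:U} use distinct times, so the errors disappear in expectation. The weights $\chi$ extrapolate each time lag to zero. Thus $U_q$ estimates $(X_i(t_n)-\hat x)^{\otimes q}$, and \eqref{eq:muI} is a Taylor expansion about the pilot in which all derivatives fall on $\kappa$.

\paragraph{Correction in Case D.}
For an odd kernel, the mean of $\rho_t$ is constant. We therefore move each group to a common center:
\begin{equation}\label{eq:muD}
\hat\mu_i^n:=\delta_{y},\qquad y=Y_i^n-\avg_{j\in\mathcal I_g}Y_j^n+\avg_{j\in\mathcal I_0}Y_j^0,\qquad i\in\mathcal I_g .
\end{equation}

\paragraph{Estimators.}
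For each group $g$ and each $n\in\mathbb T$, draw $P':=\lfloor P/G\rfloor$ ordered pairs $(i_{n,\nu},j_{n,\nu})$ of distinct elements of $\mathcal I_g$. The draws are uniform and independent of each other and of everything else. Put
\begin{equation}\label{eq:system}
\begin{aligned}
b_a^{(g)}&:=-\frac{\Delta t}{\sqrt L}\sum_{n\in\mathbb T}\avg_{i\in\mathcal I_g}\hat\mu_i^n\bigl(f_a(t_n,\cdot)\bigr),\\
A^{(g)}_{a,m}&:=\frac{\Delta t}{\sqrt L}\sum_{n\in\mathbb T}\avg_{\nu\le P'}\bigl(\hat\mu^n_{i_{n,\nu}}\otimes\hat\mu^n_{j_{n,\nu}}\bigr)\bigl(h_{a,m}(t_n,\cdot,\cdot)\bigr).
\end{aligned}
\end{equation}
Let $\hat b$ and $\hat A$ be the entrywise medians over $g=1,\dots,G$. The LASSO estimator $\hat\theta^\lambda$ is any minimizer of
\begin{equation}\label{eq:lasso}
\tfrac12\|\hat A\vartheta-\hat b\|_2^2+\lambda\|\vartheta\|_1 .
\end{equation}
Write $S$ for the support of $\theta^\star$ and $s:=|S|\ge1$. The oracle OLS estimator is $\hat\theta_S:=\hat A_S^\dagger\hat b$, where $\hat A_S$ consists of the columns in $S$ and $\dagger$ denotes the pseudoinverse.

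\section{Main Recovery Result}\label{sec:main}

The formal assumptions are in Appendix~\ref{app:ass}, where one constant $\Lambda$ bounds the initial law, the dictionary, $\|\theta^\star\|_1$ and the tests. Throughout, $C$ and $c$ are positive constants depending only on $d,T,\sigma,\tau,\Lambda$ and $\kappa$. In particular, they do not depend on $\so$, on the error laws, or on $L$ and $M$.

For $\delta\in(0,1)$, the residual scale $\mathcal V$ and the design scale $\mathcal D$ are
\begin{align}
\text{Case I:}\quad&\mathcal V=\mathcal D=C\Bigl(\frac GN+\frac{G\Delta t}P+e^{-cr}\Bigr),\label{eq:VI}\\
\text{Case D:}\quad&\mathcal V=C\Bigl(\frac GN+\frac{G\Delta t}P+e^{-c(\Delta t)^{-1/3}}+\frac{\so^4}{\delta^2}\Bigr),\qquad
\mathcal D=\mathcal V+\frac C\delta\Bigl(\so^2+\frac1N\Bigr).\label{eq:VD}
\end{align}
As in \cite{MF26}, let $\mathcal C_S:=\{u:\|u_{S^c}\|_1\le3\|u_S\|_1\}$ and
\[
\gamma_\infty:=\sigma_{\min}(A^\infty_S),\qquad
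\gs:=\inf_{u\in\mathcal C_S\setminus\{0\}}\frac{\|A^\infty u\|_2}{\|u\|_2},\qquad
R_\infty:=\max_m\|A^\infty_{:,m}\|_2 .
\]

\begin{theorem}[Coefficient recovery from corrected observations]\label{thm:main}
Let Assumptions~\ref{ass:sys}--\ref{ass:test} hold. In Case I, assume also Assumption~\ref{ass:I} and \eqref{eq:tuning}. In Case D, assume also Assumption~\ref{ass:D} and that $K^\star$ is odd. There are $C,c>0$ such that, if $G\ge C\log(2LM/\delta)$, both statements below hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Oracle OLS.} If $4s\mathcal D\le\gamma_\infty^2$, then
\[
\|\hat\theta_S-\theta_S^\star\|_2^2\le\frac{4\mathcal V}{\gamma_\infty^2}.
\]
\item \textbf{LASSO.} If $64s\mathcal D\le\gs^2$ and $\lambda\ge(2R_\infty+\gs)\sqrt{\mathcal V}$, then every minimizer of \eqref{eq:lasso} satisfies
\[
\hat\theta^\lambda-\theta^\star\in\mathcal C_S,\qquad\|\hat\theta^\lambda-\theta^\star\|_2^2\le\frac{144\,s\lambda^2}{\gs^4}.
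\]
\end{enumerate}
\end{theorem}

In Case I, a block length satisfying \eqref{eq:tuning} exists whenever $(1+\so^2)\Delta t\le r^{-9}/2$. The largest such $r$ gives the exponential term displayed in the introduction. Alternatively, take $r=\lceil c^{-1}\log N\rceil$, $P\ge N\Delta t$, and the smallest admissible $G$ and $\lambda$. Both squared errors are then
\[
O\bigl(\log(2LM/\delta)/N\bigr)\qquad\text{provided that}\qquad(1+\so^2)\Delta t\lesssim(\log N)^{-9},
\]
for fixed $s,R_\infty,\gamma_\infty,\gs$. The choice $B=\lfloor1/(r^5\Delta t)\rfloor$ does not require the value of $\so$.

In Case I the noise does not even affect the limiting covariance. To state this, define the exact continuous-time system
\[
b_a^{\rm cts}:=-\frac1{\sqrt LN}\sum_i\int_0^Tf_a(t,X_i)\,dt,\qquad
A^{\rm cts}_{a,m}:=\frac1{\sqrt LN^2}\sum_{i\ne j}\int_0^Th_{a,m}(t,X_i,X_j)\,dt,
\]
and the matrix $\Sigma_{(\ell,k),(\ell',k')}:=\sigma^2L^{-1}\int_0^T\psi_k\psi_{k'}\,\rho_t(\nabla\varphi_\ell\cdot\nabla\varphi_{\ell'})\,dt$.

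\begin{corollary}[Support recovery and the noise-free limit]\label{cor:clt}
Fix a model, dictionary and tests satisfying Assumptions~\ref{ass:sys}--\ref{ass:test}, with $\gs>0$. Let $N\to\infty$ under Assumption~\ref{ass:I} and \eqref{eq:tuning}, with $G=1$, $r/\log N\to\infty$ and $N\Delta t/P\to0$. The error laws and $\so$ may vary with $N$. Take $\lambda=N^{-1/3}$ and $\hat S:=\{m:|\hat\theta^\lambda_m|>N^{-1/4}\}$. Then $\PP(\hat S=S)\to1$, so OLS on $\hat S$ equals $\hat\theta_S$ with probability tending to one. Moreover,
\[
\sqrt N\bigl(\hat\theta_S-(A_S^{\rm cts})^\dagger b^{\rm cts}\bigr)\xrightarrow{\PP}0,\qquad
\sqrt N(\hat\theta_S-\theta_S^\star)\Rightarrow\mathcal N\bigl(0,(A_S^\infty)^\dagger\Sigma\,((A_S^\infty)^\dagger)^\top\bigr).
\]
\end{corollary}

Appendix~\ref{app:proof} proves both results.

\section{Examples and Lower Bounds}\label{sec:lower}

Two one-parameter examples show which terms are necessary. Let $M=1$, $\rho_0=\mathcal N(0,I_d)$ and $\theta^\star\in[1,2]$. The \emph{linear example} has $\Phi_1(z)=-z$, and the \emph{constant example} has $\Phi_1\equiv(1,0,\dots,0)$. Use the spatial tests $e^{-|x|^2/2}$ and $\arctan x_1$ and one nonnegative temporal bump. The first row of $A^\infty$ is then positive in the linear example, and the second in the constant example, uniformly in $\theta^\star$. Hence both examples satisfy the identifiability conditions.

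\begin{proposition}[Lower bounds]\label{prop:lower}
Let $N\ge2$ and $0<\delta\le1/8$. In each setting below, for every estimator $\hat\theta$ there are $\theta^\star\in[1,2]$ and errors of the stated kind such that $\PP(|\hat\theta-\theta^\star|^2\ge c\min\{1,\mathcal L\})\ge\delta$.
\begin{enumerate}[label=(\roman*)]
\item Linear example, i.i.d.\ $\mathcal N(0,\so^2I_d/d)$ errors: $\mathcal L=(1+\so^2\Delta t)\log(1/\delta)/N$.
\item Linear example, centered errors satisfying Assumption~\ref{ass:D}: $\mathcal L=\so^4/\delta^2$.
\item Constant example, errors satisfying Assumption~\ref{ass:D}: $\mathcal L=\so^2/\delta$.
\end{enumerate}
\end{proposition}

By (i), the rate $\log(1/\delta)/N$ in Case I is optimal and requires $\so^2\Delta t=O(1)$. In Case D, suppose that $P\ge N\Delta t$, $\Delta t\lesssim(\log N)^{-3}$, and the design condition holds. For a fixed dictionary and tests, Theorem~\ref{thm:main} then gives $\log(1/\delta)/N+\so^4/\delta^2$, which matches (i) and (ii). Part (ii) also shows that removing the floor requires some restriction on the dependence of the errors. Part (iii) shows that the floor in \eqref{eq:old} is sharp for general kernels. Every radial interaction $z\phi(|z|)$, however, is odd. The proof is in Appendix~\ref{app:lower}.

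\section{Conclusion}

The observation-noise floor is governed by the dependence of the errors and the symmetry of the kernel. With arbitrary dependence, the worst-case floor is $\so^2$ in general and $\so^4$ for odd kernels. With centered, conditionally independent errors, polylogarithmically many observation times recover the accuracy of weak regression on exact paths.

We have not optimized the exponent $9$ or tested the estimators numerically, and \eqref{eq:tuning} is demanding at moderate sample sizes. The correction in Case I needs particle labels. The case $\sigma=0$ and the case of a bounded number of observation times are not covered.

\appendix
\section{Algorithm and Computational Details}

The procedure has three steps.
\begin{enumerate}
\item Compute the measures $\hat\mu_i^n$ from \eqref{eq:muI} or \eqref{eq:muD}.
\item Sample the pairs, assemble \eqref{eq:system}, and take entrywise medians.
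\item Minimize \eqref{eq:lasso}. For support recovery, threshold and refit.
\end{enumerate}

\paragraph{Cost.}
Since $D^q\kappa$ is symmetric, \eqref{eq:muI} uses $U_q$ only through the homogeneous polynomial $\xi\mapsto\langle U_q,\xi^{\otimes q}\rangle$, which has $O(r^{d-1})$ coefficients. This polynomial is $u_q(n)$ in the recursion
\[
u_0\equiv1,\qquad u_q(n')=\sum_l\chi_l\,\bigl[\xi\cdot(Y_i^{n'+l}-\hat x)\bigr]\,u_{q-1}(n'+l).
\]
One measure therefore costs $O(r^{d+1}B^2)$ operations and $O(r^d)$ evaluations of derivatives of $\kappa$, whatever the dictionary. Each sampled pair needs four evaluations of each feature. For fixed $d,L,M,\so$, with $r\asymp\log N$, $N_t\asymp r^9$ and $P\le N$, assembly costs $N(\log N)^{O(1)}$. In Case D it costs $O(N_t(N+P))$.

\section{Detailed Assumptions}\label{app:ass}

Fix $\Lambda\ge1$ and $\tau\in(0,T/2)$.

\begin{assumption}[Particle system]\label{ass:sys}
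We have $\sigma>0$. The initial positions are i.i.d.\ with $\E|X_1(0)|^4\le\Lambda$, and the $W_i$ are independent Brownian motions independent of them. In addition, either (a) $\sup|K^\star|\le\Lambda$, or (b) $\E\exp(|X_1(0)|^2/\Lambda)\le2$.
\end{assumption}

\begin{assumption}[Dictionary]\label{ass:dict}
For all $m$, $|\Phi_m(0)|+\operatorname{Lip}(\Phi_m)\le\Lambda$. The representation in \eqref{eq:sde} is exact, with $\|\theta^\star\|_1\le\Lambda$.
\end{assumption}

\begin{assumption}[Test functions]\label{ass:test}
The tests are deterministic. Each $\varphi_\ell$ is $C^3$, with derivatives of orders $0$ to $3$ bounded by $\Lambda$. Each $\psi_k$ is smooth and supported in $[\tau,T-\tau]$, and $\sup|\psi_k^{(q)}|\le\Lambda^{q+1}(q!)^2$ for all $q\ge0$.
\end{assumption}

\begin{assumption}[Errors in Case I]\label{ass:I}
Given all latent paths, the $Y_i^n$ are independent with laws $\Pi_{i,n}(X_i(t_n),\cdot)$. The unknown Markov kernels $\Pi_{i,n}$ satisfy, for all $x$,
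\[
\int y\,\Pi_{i,n}(x,dy)=x,\qquad\int|y-x|^2\,\Pi_{i,n}(x,dy)\le\so^2 .
\]
\end{assumption}

\begin{assumption}[Errors in Case D]\label{ass:D}
The array $(\varepsilon_{i,n})$ is independent of the latent paths, and $\E|\varepsilon_{i,n}|^2\le\so^2$ for all $i,n$.
\end{assumption}

\section{Proof of Theorem~\ref{thm:main} and Supporting Results}\label{app:proof}

Put $w_*:=1$ under Assumption~\ref{ass:sys}(a) and $w_*:=w$ otherwise. Then
\[
|K^\star(x-y)|\le Cw_*(x)w(y),\qquad|v_t(x)|\le Cw_*(x).
\]
For a Lipschitz kernel, \eqref{eq:mv} has a strong solution, and its square-integrable weak solutions are unique in law \cite{Mel96}. Gr\"onwall's inequality gives $\sup_t|X(t)|\le C(1+|X(0)|+\sup_t|W(t)|)$. Hence
\begin{equation}\label{eq:mom}
\bigl\|\sup_tw(X(t))\bigr\|_{L^4}\le C,\qquad\bigl\|\sup_tw_*(X(t))\bigr\|_{L^p}\le C\sqrt p\quad(p\ge1).
\end{equation}

Let $\bar\PP$ be the law under which the latent paths are independent solutions of \eqref{eq:mv}, while the observations and auxiliary draws have the same conditional law given the paths as under $\PP$. In this appendix, expectations and $L^p$ norms refer to $\bar\PP$ unless stated otherwise.

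\subsection{Comparison with Independent Particles}

The following is a version of the comparison used in \cite{DMH22}. We include a proof under our assumptions.

\begin{lemma}[Transfer of probabilities]\label{lem:transfer}
Every event $E$ satisfies $\PP(E)\le3\bar\PP(E)^c$.
\end{lemma}

\begin{proof}
For $\mathbf x\in(\R^d)^N$, let $\zeta_i(t,\mathbf x):=N^{-1}\sum_{j\ne i}K^\star(x_i-x_j)-v_t(x_i)$. For a path $\mathbf X$ in $(\R^d)^N$, let $Q(\mathbf X):=\sigma^{-2}\int_0^T|\zeta(t,\mathbf X(t))|^2dt$. We have
\[
\zeta_i=\frac1N\sum_{j\ne i}\bigl[K^\star(X_i-X_j)-v_t(X_i)\bigr]-\frac{v_t(X_i)}N .
\]
Under $\bar\PP$ and given $X_i$, the summands are independent, centered and bounded by $Cw_*(X_j)$. By \eqref{eq:mom} they are uniformly sub-Gaussian, and so is $v_t(X_i)$. Therefore $\E\exp(cN|\zeta_i|^2)\le2$. Jensen's inequality in $(i,t)$ gives $\E e^{cQ}\le2$, after decreasing $c$.

Couple the interacting system $\mathbf X$ and the independent system $\bar{\mathbf X}$ through the same initial data and Brownian motions. The drift of \eqref{eq:sde} and the map $\zeta(t,\cdot)$ are Lipschitz on $(\R^d)^N$, uniformly in $N$. Gr\"onwall's inequality yields $\sup_t|\mathbf X-\bar{\mathbf X}|\le C\int_0^T|\zeta(t,\bar{\mathbf X})|\,dt$, so $Q(\mathbf X)\le CQ(\bar{\mathbf X})$. Thus $\PP(Q>x)\le2e^{-cx}$.

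Since $Q$ is finite on every continuous path, Girsanov's theorem gives $d\PP/d\bar\PP=e^{\mathcal M-Q/2}$. Here $\mathcal M$ is the terminal value of a continuous $\bar\PP$-local martingale with bracket $Q$. As $\E e^{2\mathcal M-2Q}\le1$, Cauchy--Schwarz on $E\cap\{Q\le x\}$ gives
\[
\PP(E)\le\bar\PP(E)^{1/2}e^{x/2}+2e^{-cx}.
\]
Take $x=\frac12\log(1/\bar\PP(E))$.
\end{proof}

\subsection{Regularity of the Mean-Field Law and Quadrature}

\begin{lemma}[Regularity]\label{lem:reg}
On $[\tau,T]\times\R^d$, the law $\rho_t$ has a smooth density. For all $j\ge0$ and all multi-indices $\alpha$,
\[
\int w\,|\partial_t^j\partial_x^\alpha\rho_t|\,dx\le C^{1+j+|\alpha|}(j!)^3\alpha!,\qquad
|\partial_t^j\partial_x^\alpha v_t(x)|\le C^{1+j+|\alpha|}(j!)^3\alpha!\,w_*(x).
\]
\end{lemma}

\begin{proof}
The second bound follows from the first by convolution with $K^\star$.

\emph{Step 1: Spatial derivatives.}
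Fix $t\in[\tau,T]$ and put $t_-:=t-h$, where $h\in(0,\tau]$ is chosen below. Let $\mathcal U$ be the Banach space of bounded Borel maps $[t_-,t]\times\R^d\to\mathbb C^d$ with the supremum norm. For $u\in\mathcal U$, let $\mathcal E_{t'}(u)$ solve
\[
d\mathcal E_{t'}=\sigma^{-1}\mathcal E_{t'}\,u(t',X(t'))\cdot dW(t'),\qquad\mathcal E_{t_-}=1 .
\]
It has mean one and is a sum of iterated It\^o integrals. The $q$th integral comes from a $q$-linear map $\mathcal U^q\to L^2$ of norm at most $(\sqrt h/\sigma)^q/\sqrt{q!}$. So $u\mapsto\mathcal E_{t'}(u)\in L^2$ is entire, and it is $C\sqrt h$-Lipschitz on $\{\|u\|\le2\}$, uniformly in $t'$. Define
\[
\Gamma(u)(t',x):=\E\bigl[\bigl(K^\star(x-X(t'))-K^\star(x)\bigr)\bigl(\mathcal E_{t'}(u)-1\bigr)\bigr].
\]
The first factor is bounded by $C|X(t')|$. Hence $\Gamma:\mathcal U\to\mathcal U$ is entire, $\Gamma(0)=0$, and $\Gamma$ is $\frac12$-Lipschitz on that ball if $h$ is a small enough constant. For $z\in\mathbb C^d$ with $|z|<1$, the equation $u_z=z+\Gamma(u_z)$ has a unique solution in the ball. This solution is a uniform limit of Picard iterates, so it is holomorphic in $z$ and real for real $z$.

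Let $z$ be real, and let $\mathbb Q$ have density $\mathcal E_t(u_z)$. Under $\mathbb Q$, the variable $X(t_-)$ has law $\rho_{t_-}$. By Girsanov's theorem, the drift of $X$ on $[t_-,t]$ is
\[
v_{t'}+u_z(t',\cdot)=z+K^\star*\operatorname{Law}_{\mathbb Q}(X(t')).
\]
The interaction depends only on differences, so $X(t')-(t'-t_-)z$ solves the McKean--Vlasov equation under $\mathbb Q$. By uniqueness in law,
\[
\E f(X(t)+hz)=\E\bigl[f(X(t))\,\mathcal E_t(u_z)\bigr],\qquad f\in C_c^\infty(\R^d).
\]
Differentiate at $z=0$ and apply Cauchy's estimates. This gives
\[
h^{|\alpha|}\,\E\,\partial^\alpha f(X(t))=\E[f(X(t))H_\alpha],\qquad\|H_\alpha\|_{L^2}\le C^{1+|\alpha|}\alpha!.
\]
All distributional derivatives of $\rho_t$ are therefore finite measures, so $\rho_t$ has a smooth density. By Cauchy--Schwarz and \eqref{eq:mom}, for integers $p\ge0$ and with $0^0=1$,
\begin{equation}\label{eq:space}
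\int ww_*^p\,|\partial^\alpha\rho_t|\le C^{1+|\alpha|}\alpha!\,(C\sqrt p)^p .
\end{equation}

\emph{Step 2: Time derivatives.}
In the sense of distributions,
\begin{equation}\label{eq:fp}
\partial_t\rho=\tfrac{\sigma^2}2\Delta\rho-\nabla\cdot\bigl(\rho\,(K^\star*\rho)\bigr).
\end{equation}
Consider the Fr\'echet space defined by the seminorms in \eqref{eq:space}. On this space, the right side of \eqref{eq:fp} is the sum of a continuous linear map and a continuous quadratic map. The curve $\rho_t$ is bounded there. By \eqref{eq:fp} it is Lipschitz, then $C^1$, and by induction $C^\infty$.

For $\eta>0$ put $[f]_{p,\eta}:=\sum_\alpha\frac{\eta^{|\alpha|}}{\alpha!}\int ww_*^p|\partial^\alpha f|$. By \eqref{eq:space}, $[\rho_t]_{p,\eta_0}\le C(C_1\sqrt p)^p$ for constants $\eta_0>0$ and $C_1\ge1$. Leibniz's rule and the inequality $q(\eta')^{q-1}(\eta-\eta')\le\eta^q$, for $\eta'<\eta$, give
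\[
[f\,(K^\star*\tilde f)]_{p,\eta}\le C[f]_{p+1,\eta}[\tilde f]_{0,\eta},\qquad
[\partial_{x_e}f]_{p,\eta'}\le\frac{[f]_{p,\eta}}{\eta-\eta'} .
\]
Fix $J\ge1$. For $0\le j\le J$, set $\eta_j:=\eta_0(1-j/(2J))$ and
\[
y_j:=\sup_{t\in[\tau,T]}\ \max_{0\le p\le J-j}(C_1\sqrt J)^{-p}\,[\partial_t^j\rho_t]_{p,\eta_j}.
\]
Then $y_0\le C$. Differentiating \eqref{eq:fp} $j$ times gives
\[
y_{j+1}\le CJ^2y_j+CJ^{3/2}\sum_{i=0}^j\binom jiy_iy_{j-i}.
\]
Since $\sum_i\binom ji\,i!\,(j-i)!=(j+1)!$, induction yields $y_j\le y_0\,j!\,(C_2J^2)^j$ for a constant $C_2$. Taking $j=J$ gives $[\partial_t^J\rho_t]_{0,\eta_0/2}\le C^{J+1}(J!)^3$, which proves the lemma.
\end{proof}

Call each of the $L(M+1)$ functions $F=h_{a,m}$ and $F(t,x,y)=-f_a(t,x)$ a \emph{feature}. For $\beta\in\R^d$, write $F^\beta(t,x,y):=F(t,x+\beta,y+\beta)$. This shift changes only the spatial test. Hence, uniformly in $\beta$,
\begin{equation}\label{eq:feature}
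\begin{aligned}
|F^\beta(t,x,y)|&\le C(w(x)+w(y)),\\
|F^\beta(t,x,y)-F^\beta(t',x',y')|&\le C(w(x)+w(y))\bigl(|t-t'|+|x-x'|+|y-y'|\bigr).
\end{aligned}
\end{equation}
It\^o's formula for $\psi_k(t)\varphi_\ell(X(t)+\beta)$ gives
\begin{equation}\label{eq:shift}
I(-f_a^\beta)=\sum_m\theta_m^\star\,I(h_{a,m}^\beta)\qquad\text{for every }\beta .
\end{equation}

\begin{lemma}[Quadrature]\label{lem:quad}
For every feature $F$ and every $\beta$,
\[
\Bigl|\Delta t\sum_{n\in\mathbb T}\rho_{t_n}^{\otimes2}\bigl(F^\beta(t_n,\cdot,\cdot)\bigr)-I(F^\beta)\Bigr|\le Ce^{-c(\Delta t)^{-1/3}}.
\]
\end{lemma}

\begin{proof}
The function $t\mapsto\rho_t^{\otimes2}(F^\beta(t,\cdot,\cdot))$ is smooth and supported in $[\tau,T-\tau]$. By Lemma~\ref{lem:reg}, Assumption~\ref{ass:test} and Leibniz's rule, its $j$th derivative is bounded by $C^{j+1}(j!)^3$. Poisson summation bounds the error by $C(C_1j^3\Delta t)^j$ for every $j\ge2$. Take $j=\lfloor(eC_1\Delta t)^{-1/3}\rfloor$. If this is less than $2$, the claim follows by enlarging $C$.
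\end{proof}

\subsection{Corrected Observations in Case I}

In this subsection we fix a particle and $n\in\mathbb T$, and omit the particle index. Let $\mathcal F_t$ be generated by its path and its observations up to time $t$. By Assumption~\ref{ass:I}, $W$ is a Brownian motion in this filtration. The pilot is $\mathcal F_{t_n}$-measurable. By \eqref{eq:tuning}, it uses times in $[t_n-9r^{-4},t_n]$, and \eqref{eq:U} uses times in $(t_n,t_n+r^{-4}]$. Both intervals lie in $[0,T]$. Set
\[
\Theta:=\sup_{t_n\le t\le t_n+r^{-4}}|X(t)-\hat x| .
\]
Fourier inversion and $d+5$ integrations by parts give
\begin{equation}\label{eq:kappa}
|D^q\kappa(z)|\le C_\kappa^{q+1}p_Z(z)\qquad(q\ge0)
\end{equation}
for a constant $C_\kappa\ge1$. Consequently $|\omega|\le\Omega:=\sum_{q<r}C_\kappa^{q+1}r^q|U_q|/q!$. Note that $\Omega\ge1$ and that $\Omega$ does not depend on $Z$.

\begin{lemma}[Extrapolation weights]\label{lem:filter}
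We have $\|\chi\|_2\le6r/\sqrt B$. Hence $\so\|\chi\|_2\le6/r$ and $\|\chi\|_1\le6r$.
\end{lemma}

\begin{proof}
By duality, $\|\chi\|_2$ is the supremum of $|p(0)|/(\sum_{l=1}^Bp(l)^2)^{1/2}$ over nonzero polynomials of degree less than $r$. Normalize $p$ by $\max_{[0,B]}|p|=1$. Markov's polynomial inequality gives $|p'|\le2r^2/B$ on $[0,B]$. So $|p|\ge1/2$ on a subinterval of length $B/(4r^2)\ge1$, which contains at least $B/(8r^2)$ positive integers. Thus $\sum_lp(l)^2\ge B/(32r^2)$. The last two claims follow from \eqref{eq:tuning} and Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Moments of the pilot and the weight]\label{lem:weight}
For $1\le p\le4r$, $\|\Theta\|_{L^p}\le C\sqrt p\,r^{-2}$. Moreover, $\|w(\hat x)\|_{L^4}+\|w(\hat x)\Omega\|_{L^2}\le C$.
\end{lemma}

\begin{proof}
By \eqref{eq:mom} and the maximal inequality for Brownian motion, the oscillation of $X$ on $[t_n-9r^{-4},t_n+r^{-4}]$ has $L^p$ norm at most $C\sqrt p\,r^{-2}$. Each coordinate of $\hat x-X(t_n)$ differs by at most this oscillation from the median $\mathfrak m$ of the $J=8r+1$ block means of the errors in that coordinate. Given $X$, these block means are independent and centered, with variances at most $\so^2/B\le r^{-4}$. If $|\mathfrak m|>xr^{-2}$, more than half of them exceed $xr^{-2}$ in absolute value. Chebyshev's inequality and a union bound give
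\[
\bar\PP(|\mathfrak m|>xr^{-2})\le(2/x)^J\qquad(x\ge2).
\]
Integration yields $\E|r^2\mathfrak m|^p\le2^{p+1}$ for $p\le J/2$. This proves the bound on $\Theta$. Together with \eqref{eq:mom}, it also bounds $w(\hat x)$ in $L^4$.

Now condition on the whole path $X$ and on the observations up to $t_n$. Split each factor in \eqref{eq:U} into its latent part $X-\hat x$ and its error. Fix the set $\mathcal J\subset\{1,\dots,q\}$ of factors that carry an error, and fix $l_e$ for $e\notin\mathcal J$. Different choices of $(l_e)_{e\in\mathcal J}$ give different sets of error times. The corresponding tensors are conditionally orthogonal, because their inner product is linear in at least one of the independent centered errors. Their weighted sum therefore has conditional $L^2$ norm at most
\[
(\so\|\chi\|_2)^{|\mathcal J|}\,\Theta^{q-|\mathcal J|}\prod_{e\notin\mathcal J}|\chi_{l_e}| .
\]
Summing over the remaining lags and over $\mathcal J$ bounds the conditional $L^2$ norm of $U_q$ by $(\so\|\chi\|_2+\|\chi\|_1\Theta)^q\le(6/r+6r\Theta)^q$. For $1\le q<r$ we obtain
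\[
\|w(\hat x)\,r^qU_q\|_{L^2}\le\|w(\hat x)\|_{L^4}\,\|6+6r^2\Theta\|_{L^{4q}}^q\le C(C\sqrt q)^q .
\]
The series $\sum_q(C\sqrt q)^q/q!$ converges, which completes the proof.
\end{proof}

Put $g_q(x):=(x-\hat x)^{\otimes q}$. For $n\le n'\le n+(r-1)B$, the error of one extrapolation is
\[
d_q(n'):=\sum_{l=1}^B\chi_l\,\E\bigl[g_q(X(t_{n'+l}))\bigm|\mathcal F_{t_{n'}}\bigr]-g_q(X(t_{n'})).
\]

\begin{lemma}[One extrapolation]\label{lem:step}
For $1\le q<r$ and these $n'$, $\|d_q(n')\|_{L^2}\le C^r/r!$.
\end{lemma}

\begin{proof}
Let $\mathcal G:=\partial_t+v_t\cdot\nabla+\frac{\sigma^2}2\Delta$, let $g$ be one of the $d^q$ coordinates of $g_q$, and write $t=t_{n'}$. By Lemma~\ref{lem:reg}, each $\mathcal G^jg$ is smooth with derivatives of polynomial growth. Given $\mathcal F_t$, the process has moments of all orders. Applying It\^o's formula $r$ times gives
\[
\E[g(X(t+h))\mid\mathcal F_t]=\sum_{j<r}\frac{h^j}{j!}\mathcal G^jg(t,X(t))
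+\int_0^h\frac{(h-h')^{r-1}}{(r-1)!}\,\E\bigl[\mathcal G^rg(t+h',X(t+h'))\bigm|\mathcal F_t\bigr]dh'.
\]
Take $h=l\Delta t\le r^{-5}$, multiply by $\chi_l$, and sum. By \eqref{eq:filter}, the polynomial part sums to $g(X(t))$. So this coordinate of $d_q(n')$ has $L^2$ norm at most
\begin{equation}\label{eq:rem}
6r\,\frac{r^{-5r}}{r!}\sup_{t_n\le t'\le t_n+r^{-4}}\|\mathcal G^rg(t',X(t'))\|_{L^2}.
\end{equation}
Each application of $\mathcal G$ turns a product of at most $r$ factors into at most $3dr^2$ products. Hence $\mathcal G^rg$ is a sum of at most $(3dr^2)^r$ terms. Up to a factor bounded by $C^r$, each term has the form
\[
\partial^{\alpha_0}g\,\prod_{e=1}^p\partial_t^{j_e}\partial_x^{\alpha_e}v^{(k_e)},\qquad p\le r,\qquad|\alpha_0|+\sum_{e=1}^p(2j_e+|\alpha_e|+1)=2r,
\]
where $v^{(k)}$ is a coordinate of $v$. The last identity holds because each part of $\mathcal G$ raises its left side by two. Along the path, $|\partial^{\alpha_0}g|\le r^{|\alpha_0|}(1+\Theta)^r$. By Lemma~\ref{lem:reg}, the $e$th factor is at most $C^{1+j_e+|\alpha_e|}r^{3j_e+|\alpha_e|}w_*(X)$. Lemma~\ref{lem:weight} and \eqref{eq:mom} give $\|(1+\Theta)^r\|_{L^4}\le C^r$ and $\|w_*(X)^p\|_{L^4}\le(C\sqrt r)^p$. The total power of $r$ in the $L^2$ norm of one term is thus at most
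\[
|\alpha_0|+\sum_e\bigl(3j_e+|\alpha_e|+\tfrac12\bigr)\le3r .
\]
The supremum in \eqref{eq:rem} is therefore at most $C^rr^{5r}$. Summing over the coordinates proves the lemma.
\end{proof}

\begin{proposition}[Exponentially small bias]\label{prop:bias}
For every Borel function $f$ with $|f|\le w$,
\[
|\E\hat\mu^n(f)-\rho_{t_n}(f)|\le Ce^{-cr}.
\]
\end{proposition}

\begin{proof}
Let $\mathcal T_rf(x):=\int f(x+z/r)\kappa(z)\,dz$. Then
\[
D^q\mathcal T_rf(x)=(-r)^q\int f(x+z/r)\,D^q\kappa(z)\,dz,\qquad|D^q\mathcal T_rf(x)|\le C^{q+1}r^qw(x),
\]
by \eqref{eq:kappa}. Since $\int\kappa=1$ and $\int D^q\kappa=0$ for $q\ge1$, the weight $\omega$ has mean one with respect to $Z$. Integrating out $Z$ gives
\[
\E\hat\mu^n(f)=\sum_{q<r}\frac1{q!}\,\E\langle D^q\mathcal T_rf(\hat x),U_q\rangle .
\]

\emph{Step 1: Replacing $U_q$ by $g_q(X(t_n))$.}
The times in each product in \eqref{eq:U} are distinct. So $\E[U_q\mid\mathcal F_{t_n}]$ does not change if the observations after $t_n$ are replaced by the latent positions. Write $n_e:=n+l_1+\dots+l_e$ and $n_0:=n$. Telescoping over the number of extrapolated lags gives
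\[
\E[U_q\mid\mathcal F_{t_n}]-g_q(X(t_n))
=\sum_{p=0}^{q-1}\ \sum_{l_1,\dots,l_p}\chi_{l_1}\cdots\chi_{l_p}\,
\E\Bigl[\bigotimes_{e=1}^p(X(t_{n_e})-\hat x)\otimes d_{q-p}(n_p)\Bigm|\mathcal F_{t_n}\Bigr].
\]
Multiply by $w(\hat x)$ and use H\"older's inequality with exponents $4,4,2$. By Lemmas~\ref{lem:filter}--\ref{lem:step}, the $p$th summand then has $L^1$ norm at most $C(6r)^p(Cr^{-3/2})^pC^r/r!$. Since $\sum_qC^qr^q/q!=e^{Cr}$, the whole replacement costs at most $C^r/r!\le Ce^{-r}$.

\emph{Step 2: Taylor remainder.}
After Step 1, the sum is the expectation of the Taylor polynomial of $\mathcal T_rf$ about $\hat x$, evaluated at $X(t_n)$. It differs from $\E\,\mathcal T_rf(X(t_n))$ by at most
\[
\frac{C^{r+1}r^r}{r!}\,\E\bigl[(w(\hat x)+\Theta)\Theta^r\bigr]\le C(Cr^{-3/2})^r\le Ce^{-r}.
\]

\emph{Step 3: Smoothing error.}
Let $\bar f(x):=\E f(X(t_n)+x)$, so that the remaining error is $(\mathcal T_r\bar f-\bar f)(0)$. Write $\|u\|_w:=\sup|u|/w$. Lemma~\ref{lem:reg} gives $\|D^j\bar f\|_w\le C^{j+1}j!$. The operators $\mathcal T_r$ commute with derivatives and satisfy
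\[
\|\mathcal T_ru\|_w\le C\|u\|_w,\qquad\|(1-\mathcal T_{r/2})u\|_w\le Cr^{-1}\|Du\|_w .
\]
The choice of the Fourier transform of $\kappa$ gives $\mathcal T_r\mathcal T_{r/2}=\mathcal T_{r/2}$. Hence, for every $j\ge0$,
\[
\|(1-\mathcal T_r)\bar f\|_w=\|(1-\mathcal T_r)(1-\mathcal T_{r/2})^j\bar f\|_w\le C(C_1j/r)^j .
\]
Take $j=\lfloor r/(eC_1)\rfloor$.
\end{proof}

\subsection{Residual and Design Estimates}

Fix a feature $F$ and a group $g$. Let $\hat H_g$ be $\sqrt L$ times the corresponding entry in \eqref{eq:system}. For distinct $i,j\in\mathcal I_g$, put
\[
H_{ij}^n:=(\hat\mu_i^n\otimes\hat\mu_j^n)(F(t_n,\cdot,\cdot)),\qquad H_{ij}:=\Delta t\sum_{n\in\mathbb T}H^n_{ij},\qquad\bar H_g:=\avg_{i\ne j}H_{ij}.
\]
The measures have mass one, so $\hat H_g=\bar H_g$ for a response entry. For a design entry, we condition on the measures and use the independence of the pair draws, as in \cite{MF26}. In both cases,
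\begin{equation}\label{eq:pairs}
\E|\hat H_g-\bar H_g|^2\le\frac{(\Delta t)^2}{P'}\sum_{n\in\mathbb T}\avg_{i\ne j}\E|H_{ij}^n|^2 .
\end{equation}
Next, suppose that $V_{ij}$ is a function of the $i$th and $j$th of $N'$ independent variables. Disjoint pairs are uncorrelated, and each ordered pair meets $4N'-6$ ordered pairs. Bounding each covariance by the mean of two second moments gives
\begin{equation}\label{eq:ustat}
\Var\Bigl(\avg_{i\ne j}V_{ij}\Bigr)\le\frac4{N'}\avg_{i\ne j}\E V_{ij}^2 .
\end{equation}
Note that $N'\ge N/(4G)$ and $P'\ge P/(2G)$.

\begin{lemma}[One group in Case I]\label{lem:groupI}
For $i\ne j$ and $n\in\mathbb T$,
\begin{equation}\label{eq:close}
\|H^n_{ij}-F(t_n,X_i(t_n),X_j(t_n))\|_{L^2}\le C/r,\qquad|\E H_{ij}-I(F)|\le Ce^{-cr}.
\end{equation}
Consequently $\E|\hat H_g-I(F)|^2\le C(G/N+G\Delta t/P+e^{-cr})$.
\end{lemma}

\begin{proof}
The measure $\hat\mu_i^n$ has mass one and total variation at most $3\Omega_i$. By \eqref{eq:feature},
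\[
|H^n_{ij}-F(t_n,\hat x_i,\hat x_j)|\le C\,\Omega_iw(\hat x_i)\,\Omega_jw(\hat x_j)\,(|Z_i|+|Z_j|)/r .
\]
By independence and Lemma~\ref{lem:weight}, the right side has $L^2$ norm at most $C/r$. By the same lemma and \eqref{eq:feature}, replacing the pilots with the latent positions costs $Cr^{-2}$. This proves the first bound.

Let $\nu_i$ be the signed measure $\E\hat\mu_i^n$. Independence gives $\E H^n_{ij}=(\nu_i\otimes\nu_j)(F(t_n,\cdot,\cdot))$. Proposition~\ref{prop:bias} says that $\int w\,d|\nu_i-\rho_{t_n}|\le Ce^{-cr}$, and $|F|\le Cw(x)w(y)$. The second bound now follows from Lemma~\ref{lem:quad}, because $\Delta t\le r^{-9}$. Finally, the first bound gives $\|H_{ij}^n\|_{L^2}\le C$, so \eqref{eq:pairs} and \eqref{eq:ustat} prove the last claim.
\end{proof}

In Case D, let $\mathcal H$ be generated by all errors and by the initial positions in $\mathcal I_0$. Define the $\mathcal H$-measurable variables
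\[
\beta:=\avg_{j\in\mathcal I_0}Y_j^0-\E X_1(0),\qquad\upsilon_g:=\Delta t\sum_{n\in\mathbb T}\avg_{i\in\mathcal I_g}|\varepsilon_{i,n}|^2 .
\]

\begin{lemma}[One group in Case D]\label{lem:groupD}
If $K^\star$ is odd, then
\[
\E\bigl[|\hat H_g-I(F^\beta)|^2\bigm|\mathcal H\bigr]\le C\Bigl(\frac GN+\frac{G\Delta t}P+e^{-c(\Delta t)^{-1/3}}+\upsilon_g^2\Bigr).
\]
\end{lemma}

\begin{proof}
All expectations in this proof are conditional on $\mathcal H$, and all particle averages are over $\mathcal I_g$. Put
\[
\tilde\varepsilon_{i,n}:=\varepsilon_{i,n}-\avg_j\varepsilon_{j,n},\qquad\xi_n:=\int x\,\rho_0(dx)-\avg_jX_j(t_n).
\]
The point in \eqref{eq:muD} is $X_i(t_n)+\tilde\varepsilon_{i,n}+\beta+\xi_n$. We have $\avg_i\tilde\varepsilon_{i,n}=0$ and $\Delta t\sum_n\avg_i|\tilde\varepsilon_{i,n}|^2\le\upsilon_g$. Oddness gives $\rho_t(v_t)=0$, so the mean of $\rho_t$ is constant. By \eqref{eq:mom}, $\|\xi_n\|_{L^4}\le C/\sqrt{N'}$.

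By \eqref{eq:feature} and \eqref{eq:pairs}, $\E|\hat H_g-\bar H_g|^2\le C(1+\upsilon_g)\Delta t/P'$. Define
\[
V_{ij}:=\Delta t\sum_{n\in\mathbb T}F^\beta\bigl(t_n,X_i(t_n)+\tilde\varepsilon_{i,n},X_j(t_n)+\tilde\varepsilon_{j,n}\bigr).
\]
The Lipschitz bound in \eqref{eq:feature}, H\"older's inequality and \eqref{eq:ustat} give
\[
\E\Bigl|\bar H_g-\avg_{i\ne j}V_{ij}\Bigr|^2+\Var\Bigl(\avg_{i\ne j}V_{ij}\Bigr)\le\frac{C(1+\upsilon_g)}{N'} .
\]
It remains to estimate the mean. Let $\Psi_n(z,z'):=\iint F^\beta(t_n,x,y)\rho_{t_n}(x-z)\rho_{t_n}(y-z')\,dx\,dy$. Then
\[
|\Psi_n(z,z')-\Psi_n(0,0)-D\Psi_n(0,0)(z,z')|\le C(|z|^2+|z'|^2).
\]
For $|z|+|z'|\le1$, this follows from Lemma~\ref{lem:reg} and Taylor's theorem. Otherwise it follows from the linear growth of $\Psi_n$ and the bound on $D\Psi_n(0,0)$. Substitute $(z,z')=(\tilde\varepsilon_{i,n},\tilde\varepsilon_{j,n})$ and average over $i\ne j$. The linear term vanishes, and Lemma~\ref{lem:quad} yields
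\[
\Bigl|\E\avg_{i\ne j}V_{ij}-I(F^\beta)\Bigr|\le C\upsilon_g+Ce^{-c(\Delta t)^{-1/3}}.
\]
Combine the estimates, using $\upsilon_g\le1+\upsilon_g^2$ and $1/N'+\Delta t/P'\le1+T$.
\end{proof}

\begin{proposition}[Residual and design bounds]\label{prop:system}
Under the hypotheses of Theorem~\ref{thm:main}, with $\PP$-probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\|\hat b-\hat A\theta^\star\|_2^2\le\mathcal V,\qquad\max_m\|\hat A_{:,m}-A^\infty_{:,m}\|_2^2\le\mathcal D .
\end{equation}
\end{proposition}

\begin{proof}
In Case I, set $\beta=0$, let $\mathcal H$ be trivial, and let $E_0$ be the sure event. In Case D, let
\[
E_0:=\Bigl\{\avg_g\upsilon_g\le4T\so^2/\delta,\quad|\beta|^2\le C(\so^2+1/N)/\delta\Bigr\}\in\mathcal H .
\]
Markov's inequality gives $\PP(E_0)\ge1-\delta/2$. On $E_0$, at most $G/8$ groups have $\upsilon_g>32T\so^2/\delta$.

Let $\mathcal V_0$ be the expression in parentheses in the definition of $\mathcal V$, and fix a feature. Call a group \emph{bad} if $|\hat H_g-I(F^\beta)|^2>C_1\mathcal V_0$. Choose $C_1$ large. On $E_0$, Lemmas~\ref{lem:groupI} and~\ref{lem:groupD} and Chebyshev's inequality show that each group, apart from at most $G/8$ exceptions, is bad with conditional probability at most $1/8$. The conditional expected number of bad groups is thus at most $G/4$.

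Under $\bar\PP$, the groups are independent given $\mathcal H$. By Hoeffding's inequality, at least half of them are bad with conditional probability at most $e^{-G/8}$. If fewer than half are bad, the median is within $\sqrt{C_1\mathcal V_0}$ of $I(F^\beta)$. Let $E$ be the event that $E_0$ holds and this bound fails for some feature. A union bound and Lemma~\ref{lem:transfer} give
\[
\PP(E)\le3\bigl(L(M+1)e^{-G/8}\bigr)^c\le\delta/2 .
\]
On $E_0\setminus E$, identity \eqref{eq:shift} gives $\|\hat b-\hat A\theta^\star\|_2\le(1+\|\theta^\star\|_1)\sqrt{C_1\mathcal V_0}$. By \eqref{eq:feature}, $|I(F^\beta)-I(F)|\le C|\beta|$. So each column of $\hat A-A^\infty$ has norm at most $\sqrt{C_1\mathcal V_0}+C|\beta|$.
\end{proof}

\subsection{From Continuum Identifiability to Recovery}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The remaining argument is deterministic and standard \cite{BRT09,MF26}. Assume \eqref{eq:good} and put $\eta:=\hat b-\hat A\theta^\star$. For every $u$ we have $\|(\hat A-A^\infty)u\|_2\le\sqrt{\mathcal D}\,\|u\|_1$.

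In (i), this gives $\sigma_{\min}(\hat A_S)\ge\gamma_\infty-\sqrt{s\mathcal D}\ge\gamma_\infty/2$. Since $\hat\theta_S-\theta_S^\star=\hat A_S^\dagger\eta$, the bound follows.

In (ii), every $u\in\mathcal C_S$ satisfies $\|u\|_1\le4\sqrt s\,\|u\|_2$, and hence $\|\hat Au\|_2\ge\gs\|u\|_2/2$. The columns of $\hat A$ have norm at most $R_\infty+\gs/2$, so $2\|\hat A^\top\eta\|_\infty\le\lambda$. Let $u:=\hat\theta^\lambda-\theta^\star$. Comparing \eqref{eq:lasso} at $\hat\theta^\lambda$ and at $\theta^\star$ gives
\[
\tfrac12\|\hat Au\|_2^2\le\tfrac\lambda2\|u\|_1+\lambda\bigl(\|u_S\|_1-\|u_{S^c}\|_1\bigr).
\]
Equivalently, $\|\hat Au\|_2^2+\lambda\|u_{S^c}\|_1\le3\lambda\|u_S\|_1$. Hence $u\in\mathcal C_S$ and $\gs^2\|u\|_2^2/4\le3\lambda\sqrt s\,\|u\|_2$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
Here $G=1$ and $N'=N$. For a feature $F$, let $H^{\rm cts}_{ij}:=\int_0^TF(t,X_i(t),X_j(t))\,dt$. Its mean under $\bar\PP$ is $I(F)$. By \eqref{eq:mom} and \eqref{eq:feature}, it differs from its Riemann sum by at most $C\sqrt{\Delta t}$ in $L^2$. So \eqref{eq:close} shows that $H_{ij}-H_{ij}^{\rm cts}$ has $L^2$ norm $O(1/r)$ and mean $O(e^{-cr})$. Apply \eqref{eq:ustat} to this difference and use \eqref{eq:pairs}:
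\[
\E\Bigl|\hat H_1-\avg_{i\ne j}H_{ij}^{\rm cts}\Bigr|^2\le C\Bigl(\frac{\Delta t}P+\frac1{r^2N}+e^{-cr}\Bigr)=o(1/N).
\]
The normalization of $A^{\rm cts}$ differs from that of a pair average by the factor $1-1/N$. By Lemmas~\ref{lem:transfer} and~\ref{lem:groupI},
\[
\hat A-A^{\rm cts}=o_{\PP}(N^{-1/2}),\qquad\hat b-b^{\rm cts}=o_{\PP}(N^{-1/2}),\qquad
(\hat A,\hat b)-(A^\infty,b^\infty)=O_{\PP}(N^{-1/2}).
\]
In particular, \eqref{eq:good} holds with $\mathcal V=\mathcal D=N^{-3/4}$, with probability tending to one. The deterministic argument above gives $\|\hat\theta^\lambda-\theta^\star\|_2=O_{\PP}(N^{-1/3})$, so $\PP(\hat S=S)\to1$. Since $\gamma_\infty\ge\gs>0$, the pseudoinverse is smooth near $A_S^\infty$. This proves the first limit.

Under $\PP$, It\^o's formula gives the finite-particle weak identity \cite{MB22,MF26}
\[
\sqrt N\,(b^{\rm cts}-A^{\rm cts}\theta^\star)_a=\frac\sigma{\sqrt{LN}}\sum_i\int_0^T\psi_k\,\nabla\varphi_\ell(X_i)\cdot dW_i .
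\]
The brackets of these martingales are particle averages of bounded path functionals. By the law of large numbers under $\bar\PP$ and Lemma~\ref{lem:transfer}, they converge in $\PP$-probability to deterministic limits, with terminal value $\Sigma$. The martingale central limit theorem and Slutsky's lemma give the second limit.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We compare $\theta^\star=1$ with $\theta^\star=1+h$, where $0<h\le1$. Drive both systems by the same initial data and Brownian motions, and denote their arrays of sampled latent positions by $\mathsf X$ and $\mathsf X'$.

In the linear example, the center of mass does not depend on $\theta^\star$, and the deviations from it are Ornstein--Uhlenbeck processes of rate $\theta^\star$. The arrays are jointly centered Gaussian, and the explicit solution gives
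\begin{equation}\label{eq:ou}
\E|\mathsf X_{i,n}|^2+\E|\mathsf X'_{i,n}|^2\le C,\qquad\E|\mathsf X'_{i,n}-\mathsf X_{i,n}|^2\le Ch^2 .
\end{equation}
The same bounds hold between the sampling times.

\emph{Part (i).} Let $\mathrm{KL}$ be the Kullback--Leibler divergence between the two laws of the data. Girsanov's theorem and data processing give $\mathrm{KL}\le CNh^2$. Conditioning instead on the common driving variables and using convexity gives, for $\so>0$,
\[
\mathrm{KL}\le\frac d{2\so^2}\sum_{i,n}\E|\mathsf X'_{i,n}-\mathsf X_{i,n}|^2\le\frac{CNh^2}{\so^2\Delta t}.
\]
Hence $\mathrm{KL}\le C_1Nh^2/(1+\so^2\Delta t)$. By the Bretagnolle--Huber inequality \cite[Chapter~2]{Tsy09}, any test errs with probability at least $e^{-\mathrm{KL}}/4$ under one of the two laws. The same lower bound holds for the probability that $|\hat\theta-\theta^\star|\ge h/2$. Take
\[
h^2=\min\Bigl\{1,\frac{(1+\so^2\Delta t)\log(1/(4\delta))}{C_1N}\Bigr\},
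\]
and note that $\log(1/(4\delta))\ge\frac13\log(1/\delta)$.

\emph{Part (ii).} Define the centered Gaussian arrays
\[
\mathsf V_\pm:=\frac{\sqrt h}2\Bigl(\mathsf X'+\mathsf X\pm\frac{\mathsf X'-\mathsf X}h\Bigr).
\]
By \eqref{eq:ou}, their entries have second moments at most $C_1h$. Expanding the covariances shows that
\[
\Cov(\mathsf X)+\Cov(\mathsf V_+)=\Cov(\mathsf X')+\Cov(\mathsf V_-).
\]
Let $\iota$ be an independent Bernoulli variable with mean $2\delta$. For $\theta^\star=1$, let the error array be $\iota$ times an independent copy of $\mathsf V_+$. For $\theta^\star=1+h$, use $\mathsf V_-$ instead. These errors are centered, and they satisfy Assumption~\ref{ass:D} if $h=\min\{1,\so^2/(2C_1\delta)\}$. Given $\iota=1$, the data have the same Gaussian law under both parameters. Under that law, $\hat\theta$ is at distance at least $h/2$ from one fixed parameter of the two with probability at least $1/2$. For that parameter, $\PP(|\hat\theta-\theta^\star|\ge h/2)\ge\delta$.

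\emph{Part (iii).} In the constant example, $\mathsf X'_{i,n}-\mathsf X_{i,n}=h(1-1/N)t_n\Phi_1$ is deterministic. Use zero errors for $\theta^\star=1$ and the errors $-\iota(\mathsf X'-\mathsf X)$ for $\theta^\star=1+h$. They are admissible if $h^2=\min\{1,\so^2/(2T^2\delta)\}$. Given $\iota=1$, the two laws of the data coincide, and we conclude as in (ii).
\end{proof}

\end{document}
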